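# Optimal Regret in Online Markov Decision Processes with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic Markov Decision Processes with unknown dynamics, in which an adversary assigns a loss to every trajectory and the learner observes only the loss of the trajectory she generates. The losses lie in $[0,1]$ and need not be additive. When the losses and the dynamics are described by arbitrary convex function classes, we prove a regret bound of $\widetilde O(\sqrt{HdK})$. Here $K$ is the number of episodes, $H$ is the horizon, and $d$ is the sum of the star dimensions of the classes. The bound has no covering number, no dependence on the number of states and no burn-in term. For every class, its dependence on $d$ and $K$ is already necessary in a stochastic bandit problem.

As a consequence, the minimax regret under aggregate bandit feedback is determined in all parameters and for every $K$, up to logarithmic factors. It is $\min\{HK,H^2\sqrt{|S||A|K}\}$ in tabular MDPs and $\min\{HK,H^2\sqrt{DK}\}$ in $D$-dimensional linear MDPs. The main tool is an estimator that evaluates a history-dependent policy from $m$ trajectories about as accurately as if every step had $m$ independent samples of its own. The algorithm is not computationally efficient.

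## 1 Introduction

In many applications of reinforcement learning, the agent is scored once, after her last decision. Cohen, Kaplan, Koren and Mansour (2021) studied the adversarial version of this problem, *online MDPs with aggregate bandit feedback*. The dynamics are fixed and unknown, the losses change arbitrarily between episodes, and only the sum of the losses along the trajectory is revealed. They showed that regret $\mathrm{poly}(H,|S|,|A|)\sqrt K$ is attainable.

Their result raises two questions. The first is the true cost of the problem. Lancewicki and Mansour (2025) showed that it is $\widetilde\Theta(H^2\sqrt{|S||A|K})$ when the dynamics are known. With unknown dynamics the bounds are polynomially larger, and the gap widens under linear function approximation. The second question is what makes the problem learnable in general, since state spaces are often huge and the score of an episode is often not a sum over its steps.

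We answer both questions with one theorem. It applies to any convex class of trajectory losses and any convex classes describing the transitions. For additive losses in $[0,1]$ per step, it gives the following bounds. Logarithmic factors are omitted, and $\gamma_K$ is the information gain of the kernel.

| Model | Earlier bounds under aggregate feedback | This paper |
|---|---|---|
| Tabular | $H^3\lvert S\rvert\sqrt{\lvert A\rvert K}$ (Lancewicki and Mansour, 2025); $H^{13/4}\sqrt{\lvert S\rvert\lvert A\rvert K}$ (Levy et al., 2026) | $H^2\sqrt{\lvert S\rvert\lvert A\rvert K}$, optimal |
| Linear | $D^5H^{9/2}\sqrt K$ (Liu et al., 2026) | $H^2\sqrt{DK}$, optimal |
| Kernel | none that we know of | $H^2\sqrt{(1+\gamma_K)K}$ |

Our algorithm runs exponential weights at every history. Its initial distance from any competing policy is then at most $H\log|A|$, however rich the classes are. To exploit this, we need nearly unbiased estimates of the value of a history-dependent policy.

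Backward regression on a single sample is hard to control, because the noise at one step determines the regression inputs at the next. Giving each step a separate sample removes the dependence but wastes a factor of $H$. We split the sample in a way that depends on the path, and then average over a group of rearrangements of the sample. The splitting removes the bias, and the averaging recovers the factor of $H$.

The results are statistical. Unlike the earlier algorithms in the table, ours does not run in polynomial time, and it plays history-dependent policies. As in Cohen et al. (2021), we bound the expected regret against an oblivious adversary.

### 1.1 Summary of Contributions

- We prove a regret bound of $\widetilde O(\sqrt{HdK})$ for adversarial trajectory losses and unknown dynamics in arbitrary convex classes (Theorem 2).
- We determine the minimax regret under aggregate feedback in tabular and linear MDPs for every $K$, and obtain the kernel bandit rate in kernel MDPs (Corollary 3).
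- We show that the dependence on the star dimension is necessary for every convex class, whether the class describes the losses or the dynamics (Theorem 4).

Section 3 states the results and reduces them to a single policy update. Section 4 constructs that update. The remaining proofs are in Appendix A.

### 1.2 Additional Related Work

Trajectory feedback with stochastic losses was studied by Efroni et al. (2021), Chatterji et al. (2021) and Chen et al. (2025). When individual losses are observed, the tabular adversarial problem was settled for large $K$ by Li and Tsuchiya (2026) and Zhang (2026). For linear MDPs with that stronger feedback, Levy et al. (2026) obtain regret $\widetilde O((D^{3/2}H^{11/4}+D^{7/4}H^{9/4})\sqrt K)$. Vakili (2024) asked for the optimal regret in kernel MDPs, and Hu and Simchi-Levi (2026) found it for Sobolev kernels in the stochastic setting.

Our assumption on the dynamics is a convex form of the closure assumption of Wang et al. (2020), whose bounds involve the eluder dimension and covering numbers. Foster et al. (2022) characterize adversarial decision making up to the logarithm of the number of policies, which is large here. The star number is due to Hanneke and Yang (2015). We use a variant of its real-valued form (Foster et al., 2021).

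Several ingredients come from earlier work.

- Running a learner at each state goes back to Even-Dar et al. (2009). Cancelling its second-order terms with a bonus is due to Luo et al. (2021).
- Kulkarni et al. (2026) delay updates on purpose, so that later episodes can be used for estimation.
- Levy et al. (2026) use nested dyadic blocks whose lengths are chosen from earlier data, and they obtain unbiased estimates from exchangeability within a block. Our schedule and loss estimator are closest to theirs.
- Estimating from a frozen copy of the policy appears in Schneider and Zimmert (2023).
- Linear estimation over convex classes (Donoho, 1994) and averaging over orderings of a sample (Hoeffding, 1948) are classical.

## 2 Preliminaries

**Trajectories and Policies.** An MDP has a state space $S$, a finite action set $A$, a start state $s_1$, a horizon $H$, and transition kernels $P_h(\cdot\mid s,a)$ for $h<H$. We take $S$ to be countable to avoid discussing measurability. Its size is never used. For $v:S\to\mathbb R$, let $P_hv(s,a)$ be the mean of $v$ under $P_h(\cdot\mid s,a)$.

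A *history* at step $h$ is a sequence $x=(s_1,a_1,\dots,s_h)$. A *node* is a pair $u=(x,a)$, and a *trajectory* $\tau$ is a node at step $H$. We denote the histories and nodes along $\tau$ by $x_h$ and $u_h$. A policy $\pi$ gives a distribution $\pi(\cdot\mid x)$ at each history, and we put
$$\pi[u_h]=\prod_{l\le h}\pi(a_l\mid x_l).$$
We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for the law of a trajectory of $\pi$. The probability of passing through $u$ is $\pi[u]$ times a factor that does not depend on $\pi$.

A *cost* is a bounded function $c$ on nodes, and $\Sigma c(\tau)=\sum_hc(u_h)$.

**Stars and Interpolation.** A *class* is a nonempty convex set $\mathcal F$ of functions with values in $[-1,1]$ such that $\mathcal F=-\mathcal F$. A list $z_1,\dots,z_m$ *$\epsilon$-covers* a point $z$ if
$$f(z)\le\epsilon+\Big(\sum_if(z_i)^2\Big)^{1/2}\qquad\text{for all }f\in\mathcal F.$$
Adding points to the list preserves this property. A list is an *$\epsilon$-star* if none of its entries is $\epsilon$-covered by the others.

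The *star dimension* $d_K(\mathcal F)$ is the least $d\ge1$ for which there is no $\sqrt{d/K}$-star of length $d$. It is always at most $K$.

**Lemma 1.** *Let $d=d_K(\mathcal F)$ and $\epsilon=\sqrt{d/K}$.*

*(i) If $z_1,\dots,z_m$ $\epsilon$-covers $z$, then some $\alpha\in\mathbb R^m$ with $\|\alpha\|_2\le1$ satisfies*
$$\sup_{f\in\mathcal F}\Big|f(z)-\sum_i\alpha_if(z_i)\Big|\le\epsilon.\tag{1}$$

*(ii) If $z,z_1,\dots,z_m$ are i.i.d., then $z$ fails to be $\epsilon$-covered with probability at most $d/(m+1)$.*

*(iii) If $\mathcal F$ lies in a $D$-dimensional space, then $d\le2D$.*

*(iv) If $\mathcal F$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS), then $d\le1+8\gamma_K$. Here $\gamma_K$ is the supremum of $\frac12\log\det(I+G)$ over Gram matrices $G$ of lists of at most $K$ points.*

**Probabilistic Tools.** For a random variable, $\|\cdot\|_\kappa$ is the $L_\kappa$ norm. Let $X=\sum_iX_i$ be a sum of martingale differences, let $[X]=\sum_iX_i^2$, and let $\kappa\ge2$. We use the following inequalities:
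$$\|X\|_\kappa^2\le\kappa\sum_i\|X_i\|_\kappa^2,\tag{2}$$
$$\big\|[X]^{1/2}\big\|_\kappa\le\kappa\|X\|_\kappa,\qquad\Big\|\max_j\Big|\sum_{i\le j}X_i\Big|\Big\|_\kappa\le2\kappa\big\|[X]^{1/2}\big\|_\kappa.\tag{3}$$
Inequality (2) is from Rio (2009). Inequality (3) combines those of Burkholder (1988) and Doob.

For nonnegative $Y_i$, a filtration $(\mathcal H_i)$ and $\kappa\ge1$, we have (Garsia, 1973)
$$\Big\|\sum_i\mathbb E[Y_i\mid\mathcal H_i]\Big\|_\kappa\le\kappa\Big\|\sum_iY_i\Big\|_\kappa.\tag{4}$$

For a uniform permutation $g$ of $[m]$ and nonnegative functions $f_1,\dots,f_m$ on $[m]$, we have (Carlen, Lieb and Loss, 2006)
$$\mathbb E\prod_tf_t(g(t))\le\prod_t\Big(\frac1m\sum_if_t(i)^2\Big)^{1/2}.\tag{5}$$

## 3 Setup and Overview of Results

### 3.1 Online MDPs with Trajectory Feedback

An adversary fixes in advance functions $L_1,\dots,L_K$ from trajectories to $[0,1]$. In episode $k$ the learner chooses a policy $\pi_k$. She observes its trajectory $\tau$ and one number $Y_k\in[0,1]$, drawn from a distribution that depends only on $(k,\tau)$ and has mean $L_k(\tau)$. The noiseless case $Y_k=L_k(\tau)$ is included. Her regret is
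$$\mathrm{Reg}_K=\sum_k\mathbb E_{\pi_k}L_k-\inf_\pi\sum_k\mathbb E_\pi L_k,$$
where the infimum is over all policies, including history-dependent ones.

The learner knows $K$, $H$ and classes $\mathcal F_1,\dots,\mathcal F_H$ with two properties:

- *Dynamics:* $P_hv\in\mathcal F_h$ for every $h<H$ and every $v:S\to[-1,1]$.
- *Losses:* $L_k\in\mathcal F_H$ for every $k$.

Thus $\mathcal F_h$ is a class on $S\times A$ for $h<H$, and $\mathcal F_H$ is a class on trajectories. Put $d_h=d_K(\mathcal F_h)$ and $d=\sum_hd_h$.

**Theorem 2.** *There is a universal constant $C$ such that, for all classes $\mathcal F_1,\dots,\mathcal F_H$ and all $K$, some algorithm guarantees*
$$\mathbb E[\mathrm{Reg}_K]\le C\sqrt{HdK}\,\log(2|A|)\,\log^C(3HK).$$

In the aggregate feedback model, the loss of a trajectory is $\sum_h\ell_k(h,s_h,a_h)$, with each term in $[0,1]$. We divide it by $H$ and apply the theorem. The tilde notation hides only logarithmic factors in $|A|$, $H$ and $K$.

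**Corollary 3.** *Consider aggregate feedback with unknown dynamics and $H,|A|\ge2$. The following hold for every $K$.*

*(i) In tabular MDPs, the minimax regret is $\widetilde\Theta(\min\{HK,H^2\sqrt{|S||A|K}\})$.*

*(ii) Suppose that all functions $\ell_k(h,\cdot,\cdot)$ and $P_hv$ lie in a known space of dimension $D\ge2$. Then regret $\widetilde O(\min\{HK,H^2\sqrt{DK}\})$ is attainable. This is optimal in the worst case, already with two actions.*

*(iii) Suppose that these functions, for $|v|\le1$, lie in the unit ball of a known RKHS. Then regret $\widetilde O(H^2\sqrt{(1+\gamma_K)K})$ is attainable.*

The corollary uses state-action losses, as do the works in the table. If the losses also depend on the next state, as Cohen et al. (2021) allow, the same argument gives $\widetilde O(H^2|S|\sqrt{|A|K})$.

The next result shows that the star dimension cannot be replaced by a smaller quantity.

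**Theorem 4.** *Let $\mathcal F$ be a class that contains the constant $1$ and has $d_K(\mathcal F)>64$. Then there is a set $A$ of at most $K$ points of its domain such that, with $A$ as the action set, every algorithm has worst-case regret $\Omega(\sqrt{d_K(\mathcal F)K})$ in each of the following problems:*

*(i) $H=1$, and the loss is a fixed unknown member of $\mathcal F$;*

*(ii) $H=2$, the loss is fixed and known, and $P_1v\in\mathcal F$ for all $|v|\le1$.*

Suppose that the losses and the dynamics are both modeled by $\mathcal F$ through known feature maps. In the worst case over those maps, the two theorems show that the minimax regret is $\sqrt{d_K(\mathcal F)K}$, up to a factor $\widetilde O(H)$. In this sense the problem is no harder than a stochastic bandit problem over $\mathcal F$.

### 3.2 The Policy Update Problem

We first fix the parameters. Let
$$p=\lceil20\log(2HK)\rceil,\qquad\delta=e^{-p},\qquad R=\lceil\log_2(2p)\rceil,\qquad q=2^Rp.$$
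Let $w$ and $r$ be the least powers of two with $w\ge2^{12}q^5$ and $r\ge8(p+\log|A|)$. Let $n$ be the largest power of two with $n\le\sqrt{dK/H}$. Set
$$\eta=\frac1{q^7n},\qquad\mathcal M=\{1,2,4,\dots,n\},\qquad\epsilon_h=\sqrt{d_h/K},\qquad\epsilon=\sum_h\epsilon_h.$$
Then $n\le K$, $|\mathcal M|\le q$ and $\max\{448,36R\}\le q\le4p^2$. Also $\epsilon\le\sqrt{Hd/K}$. We assume that $\epsilon\le w^{-1/2}$, since otherwise $K\le\sqrt{wHdK}$ and Theorem 2 is trivial.

In the *policy update problem*, all data come from a fixed reference policy $\sigma$.

1. The learner receives a *pilot* of $n$ independent trajectories of $\sigma$. From it she assigns a *demand* $M(\tau)\in[1,\infty]$ to every trajectory. The demand is the sample size that she needs in order to evaluate $\tau$.
2. She is given a policy $\pi$ with positive probabilities and a scale $m\in\mathcal M$ with $(R+1)m\le K$. Unknown losses $L^1,\dots,L^m\in\mathcal F_H$, with values in $[0,1]$, are fixed. The policy and the losses may depend on the pilot.
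3. She receives $R+1$ fresh samples, each consisting of $m$ independent trajectories of $\sigma$. In one of them, the *loss sample*, the $t$-th trajectory comes with feedback for $L^t$.
4. She outputs a policy $\pi'$.

Define
$$\bar L=\frac1m\sum_tL^t,\qquad T_m=\{\tau:m/2<M(\tau)\le m\},\qquad\theta(\tau)=\min\{1,M(\tau)/m\},$$
and put $\lambda=\eta m$ and $\mu=q^5\lambda$. A trajectory is *stable* if $|\log(\pi'[u]/\pi[u])|\le\mu$ at each of its nodes $u$.

**Theorem 5.** *There is a solution of the policy update problem with the following properties. Here $\phi$ is a $[0,1]$-valued function on trajectories, determined by $\sigma$, $m$ and the pilot.*

*(a) In expectation over the pilot, $\mathbb E\phi(\tau)\le\delta$ for every $\tau$, and $\mathbb E\,\mathbb E_\sigma\min\{M,n\}\le12qwrd$.*

*(b) Always, $|\log(\pi'(a\mid x)/\pi(a\mid x))|\le2\mu$.*

*(c) Over the fresh samples, each $\tau$ is unstable with probability at most $\phi(\tau)+\chi(\tau)$, where $\chi\ge0$ and $\mathbb E_\pi\chi\le5H\delta$.*

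*(d) For every policy $\rho$, with $\mathbb E$ taken over the fresh samples,*
$$\lambda(\mathbb E_\pi-\mathbb E_\rho)[\bar L\mathbf 1_{T_m}]\le\mathbb E\,\mathbb E_\rho\log\frac{\pi'[\tau]}{\pi[\tau]}+q^3\lambda(\lambda\,\mathbb E_\pi\theta+\epsilon)+qH(\delta+\mathbb E_\pi\phi+\mathbb E_\rho\phi).$$

Part (d) is the usual one-step inequality of exponential weights. Its second-order term is measured under the learner's own policy, although the dynamics are unknown.

### 3.3 The Reduction

The learner maintains a current policy, which is initially uniform. She collects data only from frozen copies of it. To offset the cost of playing a frozen copy $\sigma$ when the current policy is $\pi$, she also plays its *compensator*
$$\sigma^\dagger(a\mid x)\propto\max\{0,\,2\pi[x,a]-\sigma[x,a]\},$$
taken to be uniform if all these numbers vanish. Suppose that $2\pi[x,a]>\sigma[x,a]$ for every history $x$ on $\tau$ and every action $a$. Then the product defining $\sigma^\dagger[\tau]$ telescopes, and
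$$\tfrac12\sigma[\tau]+\tfrac12\sigma^\dagger[\tau]=\pi[\tau].\tag{6}$$

Let $J=(R+1)|\mathcal M|+1$. A *round* has $2J$ episodes, and an *epoch* has $n$ rounds. Let $\sigma_1$ be uniform, and let $\sigma_{e+1}$ be the current policy at the start of epoch $e$.

> **Algorithm 1.** In each round of epoch $e$:
>
> 1. Play the following episodes in a uniformly random order:
>    - for each $m\in\mathcal M$, $R+1$ episodes of $\sigma_e$, one for each sample of scale $m$;
>    - one episode of $\sigma_{e+1}$, for the pilot of epoch $e+1$;
>    - one compensator episode for each of these $J$ episodes. Its data are discarded.
> 2. If $e\ge2$, go in increasing order through the scales $m$ that divide the number of the round. For each, update the current policy by Theorem 5. Use the pilot of epoch $e$ and the scale-$m$ samples from the last $m$ rounds.

A trajectory of demand about $m$ is thus updated once every $m$ rounds. Trajectories of demand above $n$ are treated as having zero loss. The delays, the second-order terms and the ignored trajectories each cost $\widetilde O(d/n)$ per episode. The logarithmic terms in Theorem 5(d) telescope and cost $\widetilde O(Hn)$ in total. Our choice of $n$ balances the two. The full proof is in Appendix A.2.

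## 4 An Algorithm for the Policy Update Problem

This section proves Theorem 5. Put $z_h(\tau)=(s_h,a_h)$ for $h<H$, and $z_H(\tau)=\tau$. A set of trajectories *covers $z$ at step $h$* if its points $z_h(\cdot)$ $\epsilon_h$-cover $z$ for the class $\mathcal F_h$. A *dyadic interval* is a set of the form $\{(i-1)2^j+1,\dots,i2^j\}$.

Given a step $h$, a point $z$ and a list of trajectories, let $\alpha$ be the vector of least norm that satisfies (1) for $\mathcal F_h$ and $\epsilon_h$. Interpolation *succeeds* if this vector exists and $\|\alpha\|_2\le w^{-1/2}$. Otherwise it *fails*, and we set $\alpha=0$.

The minimizer is unique, so permuting the list permutes $\alpha$. Interpolation succeeds whenever the list contains $w$ disjoint sublists that cover $z$, because we may average the $w$ vectors given by Lemma 1(i).

### 4.1 Demands and Loss Estimates

For each power of two $b$ with $rb\le n$, divide the first $rb$ pilot trajectories into $r$ batches of size $b$. Let $b_h(z)$ be the least $b$ for which at least half of the batches cover $z$ at step $h$. Set $b_h(z)=\infty$ if there is no such $b$. Define
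$$m_h(z)=2wr\,b_h(z),\qquad M(\tau)=2\sum_{h=1}^Hm_h(z_h(\tau)).$$

We call the $R$ samples other than the loss sample *transition samples*. Let $\mathrm{Fail}(\tau)$ be the event that one of the following interpolations fails:

- that of $\tau$ from the loss sample, if $\tau\in T_m$;
- that of a pair $(s,a)$ at a step $h<H$ from a dyadic interval of length $m_h(s,a)$ in a transition sample, where $s$ is the step-$h$ state of $\tau$ or of any trajectory in the transition samples.

Let $\phi(\tau)$ be the probability of $\mathrm{Fail}(\tau)$ given the pilot.

**Proof of Theorem 5(a).** Call a dyadic interval of length $rb$ in a fresh sample a *run*, and divide it into $r$ batches of size $b$. Let $z$ be independent of the pilot and of the run. Given $z$, the $r$ pilot batches and the $r$ batches of the run cover $z$ independently and with equal probabilities. If exactly $j$ of them cover $z$, then all $j$ belong to the pilot with probability at most $2^{-j}$. Hence
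$$\mathbb P\big(b_h(z)=b\text{ and the run does not cover }z\big)\le2^{-r/2}.$$

The definition of $\mathrm{Fail}(\tau)$ involves at most $|A|HK$ points, and there are at most $2K$ runs over all $b$. Take a union bound, omitting for each point the runs that contain the trajectory from which it came. Outside an event of probability $2|A|HK^22^{-r/2}\le\delta$, every list in question contains at least $2w-1$ disjoint covering runs. This proves the first claim.

For $\tau\sim\mathbb P_\sigma$, Lemma 1(ii) and Markov's inequality give $\mathbb P(b_h(z_h(\tau))>b)\le2d_h/b$. Also
$$\min\{b_h,n/r\}\le1+\sum_{b:\,rb\le n}b\,\mathbf 1\{b_h>b\},$$
so the left side has mean at most $3qd_h$. The second claim follows from $\min\{M,n\}\le4wr\sum_h\min\{b_h,n/r\}$. ∎

For the rest of the section we condition on the pilot. Let $(\tau^t,Y^t)_{t\le m}$ be the loss sample. Define
$$\hat L(\tau)=\sum_t\alpha_tY^t,$$
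where $\alpha$ interpolates $\tau$ from that sample. Each observation concerns a different loss function. Exchangeability nevertheless makes $\hat L$ nearly unbiased for their average.

**Lemma 6.** *For $\tau\in T_m$, we have $|\mathbb E\hat L(\tau)-\bar L(\tau)|\le\epsilon+\phi(\tau)$ and $\|\hat L(\tau)\|_q\le q$.*

**Proof.** Let $N=\sum_t\alpha_t(Y^t-\bar L(\tau^t))$. Condition on the trajectories and apply Hoeffding's lemma. For real $y$ this gives
$$\mathbb Ee^{yN}\le e^{y^2/8}\,\mathbb E\exp\Big(y\sum_t\alpha_t(L^t-\bar L)(\tau^t)\Big).$$
The trajectories are i.i.d., and $\alpha$ is permuted along with them. We may therefore replace $L^t$ on the right by $L^{g(t)}$, for an independent uniform permutation $g$. By (5) and Hoeffding's lemma, the expectation over $g$ is at most $\prod_te^{y^2\alpha_t^2/4}\le e^{y^2/4}$.

Thus $\mathbb Ee^{yN}\le e^{y^2/2}$ for all $y$, which implies $\mathbb EN=0$ and $\|N\|_q\le\sqrt q$. By convexity, $\bar L\in\mathcal F_H$. So $\hat L(\tau)-N$ is within $\epsilon_H$ of $\bar L(\tau)$ when interpolation succeeds, and it is zero otherwise. Both claims follow. ∎

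### 4.2 Policy Evaluation via Averaged Sample Splitting

We now estimate the values of $\pi$ for a given cost $c$, using one transition sample $\tau^1,\dots,\tau^m$.

To each node $u$ at a step $h<H$, with last pair $(s,a)$, we assign an interval $B(u)$. It is the leftmost dyadic interval of length $m_h(s,a)$ that lies entirely to the right of the intervals of the ancestors of $u$. We call $u$ *cut* if this length is infinite, if $B(u)\not\subseteq[m]$, or if an ancestor of $u$ is cut. The right end of $B(u_h)$ is at most $2\sum_{l\le h}m_l(z_l(\tau))$. Hence no trajectory in $T_m$ has a cut node.

For an uncut node $u$ and a dyadic interval $F\subseteq[m]$ with $|F|=|B(u)|$, let $\hat P_F(u)$ be the signed measure that puts weight $\alpha_i$ on $s^i_{h+1}$ for each $i\in F$. Here $\alpha$ interpolates $(s,a)$ from the trajectories indexed by $F$. At cut nodes we use the zero measure.

Let $g$ be a permutation of $[m]$ that maps dyadic intervals to dyadic intervals. Define, backward in $h$,
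$$\hat Q^g(u)=c(u)+\hat P_{g(B(u))}(u)\,\hat V^g(u,\cdot),\qquad\hat V^g(x)=\sum_a\pi(a\mid x)\hat Q^g(x,a),\tag{7}$$
with $\hat Q^g=c$ at step $H$. The estimates $\hat Q$ and $\hat V$ are the averages of $\hat Q^g$ and $\hat V^g$ over all such $g$.

We analyze an *ideal* version of this procedure. At cut nodes, and whenever interpolation fails, it uses the true next-state law $P(u)$ in place of the zero measure. Section 4.3 compares the two versions.

Let $V[c](x)$ be the true expected cost of $\pi$ from $x$ onward. Define the residual
$$\xi(u)=\hat Q(u)-c(u)-P(u)\hat V(u,\cdot),$$
with $\xi=0$ at step $H$. Then $\hat Q$ and $\hat V$ are the exact value functions of $\pi$ for the cost $c+\xi$.

**Lemma 7.** *Let $2\le\kappa\le q$. Let $c$ be a random cost that is independent of the sample, and suppose that $\sup_x\|V[c](x)\|_\kappa\le\nu$. In the ideal version, for every trajectory $\tau$ and step $h$,*
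$$\Big\|\sum_{l\ge h}\xi(u_l)\Big\|_\kappa\le\big(\sqrt{\theta(\tau)}+4\epsilon\big)\nu\le2\nu,\qquad|\mathbb E\,\Sigma\xi(\tau)|\le4\epsilon\nu.$$

**Proof.** For a random function $f$ on histories, write $\|f\|=\sup_x\|f(x)\|_\kappa$.

*Step 1: centering.* Let $u$ be a node at step $h$. Let $\tilde P_F(u)$ be the mean of $\hat P_F(u)$ given the first $h$ states and actions of all the sample trajectories. By (1) and the assumption on the dynamics,
$$\|\tilde P_F(u)-P(u)\|_1\le\epsilon_h.$$
The deterministic signed measure $\bar P(u)=\mathbb E\hat P_F(u)$ satisfies the same bound, and it does not depend on $F$. At cut nodes put $\bar P(u)=P(u)$.

Let $\bar V[c]$ be the value function computed with $\bar P$ in place of $P$. We have $\bar V[c]=V[c+(\bar P-P)\bar V[c]]$, so $\|\bar V[c]\|\le\|V[c]\|+\epsilon\|\bar V[c]\|$. Therefore
$$\|\bar V[c]\|\le2\|V[c]\|.\tag{8}$$

*Step 2: a recursion for the error.* For dyadic intervals $I,F\subseteq[m]$ of equal length, define a linear operator on costs by
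$$\Delta_{I,F}c(u)=\mathbf 1\{B(u)=I\}\,\big(\hat P_F(u)-\bar P(u)\big)\bar V[c](u,\cdot).$$
It is zero at cut nodes and at step $H$. With $\Delta^g=\sum_I\Delta_{I,g(I)}$, iterating (7) gives
$$\hat V^g=\bar V\Big[c+\sum_{j\ge1}(\Delta^g)^jc\Big].$$
The value $\Delta_{I,F}c(u)$ depends on $c$ only at strict descendants of $u$. A product $\Delta_{I_1,g(I_1)}\cdots\Delta_{I_j,g(I_j)}$ therefore vanishes unless $I_1,\dots,I_j$ are disjoint and ordered from left to right.

For dyadic $I,E$ of equal length, sum these products over all nonempty ordered sequences of dyadic subintervals of $I$. Let $\mathcal R_{I,E}$ be the average of this sum over all $g$ with $g(I)=E$. Then
$$\hat V=\bar V[c+\mathcal Rc],\qquad\text{where }\mathcal R=\mathcal R_{[m],[m]}.$$
The operator $\mathcal R_{I,E}$ depends only on the trajectories indexed by $E$. It has mean zero, because the factors of each product are centered and use disjoint data. Its output vanishes at $u$ unless $B(u)\subseteq I$.

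Write $I^\circ$ for the sibling of a dyadic interval $I$. A uniform $g$ decides independently, for each dyadic interval, whether to exchange its two halves. Suppose that $B(u)$ lies in a half $I'$ of $I$. A sequence that starts with $B(u)$ either stays in $I'$ or continues into the right half of $I$. Hence
$$\mathcal R_{I,E}c(u)=\frac12\sum_{F\text{ half of }E}\Big(\mathcal R_{I',F}c(u)+\mathbf 1\{I'\text{ is a left half}\}\,\mathcal R_{I',F}\mathcal R_{I'^\circ,F^\circ}c(u)\Big).$$
Expand the first term repeatedly, until $B(u)$ is reached. For $B(u)\subseteq I$ we obtain
$$\mathcal R_{I,E}c(u)=\operatorname*{avg}_{|F|=|B(u)|}\Delta_{B(u),F}c(u)+\sum_{I'}\ \operatorname*{avg}_{|F|=|I'|}\mathcal R_{I',F}\mathcal R_{I'^\circ,F^\circ}c(u).\tag{9}$$
The averages are over dyadic $F\subseteq E$. The sum is over left halves $I'$ with $B(u)\subseteq I'\subsetneq I$.

*Step 3: the main estimate.* Let $\omega=8q/\sqrt w$, so that $\omega\le1/(8q^{3/2})$. We prove the following claim by induction on $|E|$.

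> Fix $\tau$ and a set $U$ of steps $h<H$ at which $u_h$ is uncut and $|B(u_h)|\le|E|$. Let $I_h$ be the dyadic interval of length $|E|$ that contains $B(u_h)$, and let $W=\sum_{h\in U}|B(u_h)|$. Suppose that the costs $(c_h)_{h\in U}$ are jointly independent of the trajectories indexed by $E$, and that $\|\bar V[c_h]\|\le1$. Then
> $$\Big\|\sum_{h\in U}\mathcal R_{I_h,E}c_h(u_h)\Big\|_\kappa\le\omega\sqrt{W/|E|}.\tag{10}$$

We first note a consequence. When all the $I_h$ equal one interval $I$, we have $W\le|E|$. Average (10) over the continuations of a history and apply (8). For $c$ independent of the data in $E$, this gives
$$\|\bar V[\mathcal R_{I,E}c]\|\le2\omega\|\bar V[c]\|.\tag{11}$$
We may therefore use both (10) and (11) for shorter intervals.

Substitute (9) into (10), and consider the first terms of (9). Put $f_h=\bar V[c_h](u_h,\cdot)$, and split
$$\hat P_F-\bar P=(\hat P_F-\tilde P_F)+(\tilde P_F-\bar P).$$
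The first part contributes
$$(\hat P_F-\tilde P_F)f_h=\sum_{i\in F}\alpha_i\big(f_h(s^i_{h+1})-P_hf_h(s_h^i,a_h^i)\big).$$
Apply (2) conditionally on the first $h$ steps of the trajectories in $E$. Since $f_h$ is independent of these trajectories and $\|\alpha\|_2\le w^{-1/2}$, this variable has norm at most $2\sqrt{q/w}$.

Ordered by $h$ and then by $F$, these variables are martingale differences for a filtration that starts with all the costs. At step $h$ there are $|E|/|B(u_h)|$ of them, each with coefficient $|B(u_h)|/|E|$. By (2), their total has norm at most $(2q/\sqrt w)\sqrt{W/|E|}$.

For fixed $h$, the variables $(\tilde P_F-\bar P)f_h$ are independent and centered given $f_h$. Each has norm at most $2\epsilon_h$. By (2), their average has norm at most $2\epsilon_h\sqrt{q|B(u_h)|/|E|}$. The sum over $h$ is at most $2\epsilon\sqrt{qW/|E|}$.

Since $\epsilon\le w^{-1/2}$, the first terms of (9) contribute at most $(\omega/2)\sqrt{W/|E|}$. This also proves the base case $|E|=1$.

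Now fix a length $k<|E|$, and consider the remaining terms of (9) with $|I'|=k$. For each $F$ of length $k$, let
$$Z_F=\sum_h\mathcal R_{I'_h,F}\big(\mathcal R_{I_h'^\circ,F^\circ}c_h\big)(u_h).$$
The sum is over those $h\in U$ for which $B(u_h)$ lies in a left half $I'_h$ of length $k$. The inner costs are independent of the data in $F$. By (11) and then (10),
$$\|Z_F\|_\kappa\le2\omega^2\sqrt{W/k}.$$
Given the $c_h$, the $|E|/(2k)$ variables $(Z_F+Z_{F^\circ})/2$ are independent and centered. By (2), their average has norm at most
$$\sqrt{2qk/|E|}\cdot2\omega^2\sqrt{W/k}\le3\sqrt q\,\omega^2\sqrt{W/|E|}.$$
There are at most $q$ lengths $k$, and $3q^{3/2}\omega^2\le\omega/2$. This proves (10).

*Step 4: conclusion.* We have $\xi=\mathcal Rc+(\bar P-P)\hat V$. The first part has mean zero. Along $\tau$ we have $W\le\min\{m,M(\tau)\}$. By (8) and (10), the suffix sums of the first part have norm at most $2\omega\nu\sqrt{\theta(\tau)}\le\nu\sqrt{\theta(\tau)}$.

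By (8) and (11), $\|\hat V\|\le4\nu$. The second part therefore has norm at most $4\epsilon_l\nu$ at step $l$. Summing over $l$ proves the lemma. ∎

### 4.3 The Update via Repeated Correction

An exponential update creates a second-order term at each history, and the analysis weights these terms by the competing policy. We cancel them by treating them as a negative cost, which we estimate in turn. This creates new second-order terms. Their size is roughly squared in each pass, so $R$ passes suffice.

> **Algorithm 2.**
>
> 1. Set $c^0(\tau)=\lambda\hat L(\tau)\mathbf 1\{\tau\in T_m\}$ at step $H$, and $c^0=0$ at earlier steps.
> 2. For $j=0,\dots,R-1$, apply Section 4.2 to $c^j$ with a new transition sample. Call the result $\hat Q^j,\hat V^j$, and set
> $$\Gamma^j(x,a)=\hat Q^j(x,a)-\hat V^j(x),\qquad c^{j+1}(x,a)=-R\sum_{a'}\pi(a'\mid x)\,\Gamma^j(x,a')^2.$$
> 3. Let $\Gamma=\sum_{j<R}\Gamma^j$, and let $\tilde\Gamma$ be $\Gamma$ clipped to $[-\mu,\mu]$. Output $\pi'(a\mid x)\propto\pi(a\mid x)\,e^{-\tilde\Gamma(x,a)}$.

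**Proof of Theorem 5(b)–(d).** Part (b) follows from the clipping.

*Reduction to the ideal version.* Run Algorithm 2 also with the ideal version of Section 4.2, using the same $c^0$. By induction on $j$, in both versions all costs and values vanish strictly below cut nodes.

Consider the histories whose last state occurs, at the same step, in $\tau$ or in a transition sample. Outside $\mathrm{Fail}(\tau)$, the recursion (7) at such a history uses only successful interpolations, and it refers only to other such histories. By induction on $j$ and backward induction on $h$, the two versions agree at these histories. In particular they agree along $\tau$. We analyze the ideal version and account for $\mathrm{Fail}(\tau)$ at the end of each part.

*Moment bounds.* For a random cost $c$, let $N_\kappa(c)$ be the supremum of $\|\sum_{l\ge h}c(u_l)\|_\kappa$ over all starting nodes $u_h$. The norm is taken over $c$ and over an independent continuation of $u_h$ under $\pi$. Define
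$$\kappa_j=q/2^j,\qquad\nu_0=q\lambda,\qquad\nu_{j+1}=q^4\nu_j^2.$$
Then $\kappa_j\ge p$ for $j\le R$. Since $\lambda\le q^{-7}$, we have $q^4\nu_j\le2^{-2^j}$. Thus $\nu_{j+1}\le\nu_j/2$ and $\nu_R\le\delta$.

We claim that $N_{\kappa_j}(c^j)\le\nu_j$. Lemma 6 gives the case $j=0$. If the claim holds for $j$, Lemma 7 gives $N_{\kappa_j}(c^j+\xi^j)\le3\nu_j$. Hence every value $\hat Q^j(u)$ or $\hat V^j(x)$ has norm at most $3\nu_j$, and
$$\|\Gamma^j(u)\|_{\kappa_j}\le6\nu_j\qquad\text{for every node }u.\tag{12}$$
Along any trajectory,
$$\Sigma(c^j+\xi^j)-\hat V^j(s_1)=\sum_h\Gamma^j(u_h)+\sum_{h<H}\big(\hat V^j(x_{h+1})-P(u_h)\hat V^j(u_h,\cdot)\big).\tag{13}$$
Given the samples, and under $\pi$, the terms on the right are martingale differences when taken in chronological order. The same holds for a continuation of any node $u_h$, with $\hat Q^j(u_h)$ in place of $\hat V^j(s_1)$. By (3),
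$$\Big\|\Big(\sum_{l>h}\Gamma^j(u_l)^2\Big)^{1/2}\Big\|_{\kappa_j}\le6q\nu_j.\tag{14}$$
This includes the case $h=0$ of a whole trajectory. Bound the first term of a continuation by (12), and the others by (4) and (14). We get
$$N_{\kappa_{j+1}}(c^{j+1})\le36R\nu_j^2+R\cdot\frac q2\cdot36q^2\nu_j^2\le\nu_{j+1},$$
which proves the claim. By (12), we also have $\mathbb E|c^R(u)|\le\nu_R\le\delta$ at every node.

*One step.* Define the clipping error
$$\zeta(x,a)=|\Gamma-\tilde\Gamma|(x,a)+\sum_{a'}\pi(a'\mid x)\,|\Gamma-\tilde\Gamma|(x,a').$$
By (12), $\|\Gamma(u)\|_p\le12q\lambda\le\mu/e$. Since $|\Gamma-\tilde\Gamma|\le|\Gamma|^p/\mu^{p-1}$, it follows that $\mathbb E\zeta(u)\le2\mu\delta$.

The function $\Gamma(x,\cdot)$ has mean zero under $\pi(\cdot\mid x)$. Bound the normalizing constant of $\pi'$ from below by Jensen's inequality, and from above by $e^{-y}\le1-y+y^2$ for $|y|\le1$. This gives
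$$\Big|\log\frac{\pi'(a\mid x)}{\pi(a\mid x)}+\Gamma(x,a)\Big|\le\sum_{a'}\pi(a'\mid x)\Gamma(x,a')^2+\zeta(x,a)\le-\sum_{j=1}^Rc^j(x,a)+\zeta(x,a).\tag{15}$$

*Part (c).* Let $\tau\sim\mathbb P_\pi$. By (15), every $|\log(\pi'[u_h]/\pi[u_h])|$ is at most $X+\Sigma\zeta$, where
$$X=\sum_{j<R}\max_h\Big|\sum_{l\le h}\Gamma^j(u_l)\Big|+\sum_{j=1}^R|\Sigma c^j|.$$
By (3) and (14), $\|X\|_p\le24q^3\lambda+q\lambda\le\mu/(2e)$. Markov's inequality gives $\mathbb P(X>\mu/2)\le\delta$ and $\mathbb P(\Sigma\zeta>\mu/2)\le4H\delta$. Part (c) follows, with $\chi(\tau)$ the probability that $\tau$ is unstable in the ideal version.

*The cost of the corrections.* For $1\le j\le R$, let $e_j=\mathbb E\,\mathbb E_\pi|\Sigma c^j|$. Put $\bar\theta=\mathbb E_\pi\theta$. Orthogonality of the differences in (13), followed by Lemma 7, gives
$$e_{j+1}\le R\,\mathbb E\,\mathbb E_\pi(\Sigma c^j+\Sigma\xi^j)^2\le2R\,\mathbb E\,\mathbb E_\pi(\Sigma c^j)^2+2R(2\bar\theta+32\epsilon^2)\nu_j^2.$$
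For $j=0$, Lemma 6 bounds the first term on the right by $2R\nu_0^2\,\mathbb P_\pi(T_m)\le4R\nu_0^2\bar\theta$.

For $j\ge1$, use $y^2\le y/(4R)+(4R)^{p-2}y^p$, which holds for all $y\ge0$. It bounds the same term by $e_j/2+(4R\nu_j)^p\le e_j/2+\delta$.

Sum over $j$, use $\sum_j\nu_j^2\le2\nu_0^2$, and rearrange:
$$\sum_{j=1}^Re_j\le2R\delta+R\nu_0^2(24\bar\theta+256\epsilon^2)\le2R\delta+q^3\lambda^2\bar\theta+q\lambda\epsilon.\tag{16}$$

*Part (d).* Take expectations in (13) under $\rho$ and under $\pi$, and subtract. This gives
$$-\mathbb E_\rho\Sigma\Gamma^j=(\mathbb E_\pi-\mathbb E_\rho)\Sigma(c^j+\xi^j).$$
Now sum (15) along a trajectory of $\rho$. The terms $\mathbb E_\rho\Sigma c^j$ cancel for $1\le j<R$, leaving
$$\mathbb E_\rho\log\frac{\pi'[\tau]}{\pi[\tau]}\ge(\mathbb E_\pi-\mathbb E_\rho)\Sigma c^0+\sum_{j=1}^{R-1}\mathbb E_\pi\Sigma c^j+\sum_{j<R}(\mathbb E_\pi-\mathbb E_\rho)\Sigma\xi^j+\mathbb E_\rho\Sigma(c^R-\zeta).$$
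Take expectations over the samples. The four terms on the right are bounded as follows.

- By Lemma 6, the first is at least $\lambda(\mathbb E_\pi-\mathbb E_\rho)[\bar L\mathbf 1_{T_m}]-\lambda(2\epsilon+\mathbb E_\pi\phi+\mathbb E_\rho\phi)$.
- The second is at least the negative of the right side of (16).
- By Lemma 7, the third is at least $-16q\lambda\epsilon$.
- The fourth is at least $-3H\delta$.

Finally, both versions satisfy (b). Passing to the actual version therefore changes the expected left side by at most $4H\mu\,\mathbb E_\rho\phi\le H\,\mathbb E_\rho\phi$. Collecting terms proves (d). ∎

## References

- D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- E. Carlen, E. Lieb and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis* 13, 2006.
- N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.
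- F. Chen, Z. Jia, A. Rakhlin and T. Xie. Outcome-based online reinforcement learning: algorithms and fundamental limits. 2025.
- A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.
- A. Cohen, H. Kaplan, T. Koren and Y. Mansour. Online Markov decision processes with aggregate bandit feedback. arXiv:2102.00490, 2021.
- D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics* 22, 1994.
- Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research* 34, 2009.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
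- A. Garsia. On a convex function inequality for martingales. *Annals of Probability* 1, 1973.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.
- H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- T. Lancewicki and Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004, 2025.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026. (Their state count is summed over layers and has been converted in our table.)
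- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- H. Liu, C.-Y. Wei and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22, 2009.
- J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.
- S. Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. COLT, 2024.
- R. Wang, R. Salakhutdinov and L. Yang. Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
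- M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A Deferred Proofs

### A.1 Proof of Lemma 1

(i) The Euclidean ball is compact and $\mathcal F$ is convex. By the minimax theorem,
$$\min_{\|\alpha\|_2\le1}\sup_f\Big(f(z)-\sum_i\alpha_if(z_i)\Big)=\sup_f\Big(f(z)-\Big(\sum_if(z_i)^2\Big)^{1/2}\Big)\le\epsilon.$$
The symmetry of $\mathcal F$ supplies the absolute value.

(ii) In any list, the entries that are not covered by the others form a star. So there are fewer than $d$ of them. The claim follows by exchangeability.

(iii) In a star of length $m$, each entry has leverage
$$\sup_f\frac{f(z_i)^2}{\sum_jf(z_j)^2}>\frac12.$$
The leverages in a $D$-dimensional space sum to at most $D$. Hence $m<2D$.

(iv) Suppose that $m=d-1\ge1$. Take a $\sqrt{m/K}$-star of length $m$, with Gram matrix $G$. For each $i$, some $f$ in the unit ball satisfies
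$$2f(z_i)^2>\frac mK\|f\|^2+\sum_jf(z_j)^2.$$
Every diagonal entry of $G(G+\frac mKI)^{-1}$ therefore exceeds $1/2$. Consequently,
$$\frac m2<\log\det\Big(I+\frac KmG\Big)\le2\log\det\big(I+\lfloor K/m\rfloor G\big)\le4\gamma_K.$$
The last step repeats each point $\lfloor K/m\rfloor$ times. ∎

### A.2 Proof of Theorem 2

Fix a competing policy $\pi^\star$. The first epoch and a possibly incomplete last epoch cost at most $4Jn$ in total. Consider the remaining epochs $e\ge2$.

*Independence.* For a given update, condition on the reference policy, the pilot, the orders of the episodes in the rounds so far, and all the data used by earlier updates. This fixes the input policy and the losses $L^t$. The samples of this update were generated by $\sigma_e$ and have not influenced any policy. They are therefore fresh, and Theorem 5 applies.

The pilot of epoch $e$ is not used to compute $\sigma_e$ or $\sigma_{e+1}$. Given these two policies, it is still an i.i.d. sample from $\sigma_e$. By Theorem 5(a), every update in epoch $e-1$ or $e$ satisfies
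$$\mathbb E\,\mathbb E_{\sigma_e}\phi\le\delta,\qquad\mathbb E\,\mathbb E_{\pi^\star}\phi\le\delta.\tag{17}$$

*Stability.* Epochs $e-1$ and $e$ contain at most $4K$ updates, and their parameters $\mu$ sum to at most $2n|\mathcal M|q^5\eta\le1/8$. Let $\mathcal G$ be the set of trajectories that are stable for all these updates.

Consider one of them, with input $\pi$. If $\tau$ is stable for all the preceding ones, then $\sigma_e[\tau]\le2\pi[\tau]$. By Theorem 5(c) and (17), this update is the first unstable one for $\tau\sim\mathbb P_{\sigma_e}$ with probability at most $\delta+10H\delta$. Hence $\mathbb E\,\mathbb P_{\sigma_e}(\mathcal G^c)\le44HK\delta$.

The set $\mathcal G^c$ is a disjoint union, indexed by the first node $u$ at which some update violates stability. At such a node, stability at the preceding node and Theorem 5(b) give $\pi[u]\le e^{3/8}\sigma_e[u]$ for every current policy $\pi$ of these two epochs. So for each such $\pi$, and each possibly random function $f$ with values in $[0,1]$,
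$$\mathbb E\,\mathbb P_\pi(\mathcal G^c)\le88HK\delta,\qquad\mathbb E\,\mathbb E_\pi f\le2\,\mathbb E\,\mathbb E_{\sigma_e}f+88HK\delta.\tag{18}$$

*The regret of a round.* Let $\pi_t$ be the current policy at the start of round $t$. Along any $\tau\in\mathcal G$, the same reasoning gives $\sigma[x,a]\le e^{3/8}\pi_t[x,a]$ for all actions $a$ and both $\sigma\in\{\sigma_e,\sigma_{e+1}\}$. Thus (6) holds on $\mathcal G$. Since the episodes are ordered uniformly, the trajectory law of each episode in round $t$ agrees with $\mathbb P_{\pi_t}$ on $\mathcal G$.

Let $\Lambda_t$ be the average of the $2J$ losses of round $t$. Because losses are nonnegative, the expected regret of this round, divided by $2J$, is at most the expectation of
$$\mathbb P_{\pi_t}(\mathcal G^c)+\mathbb P_{\pi_t}(M>n)+\sum_{m\in\mathcal M}(\mathbb E_{\pi_t}-\mathbb E_{\pi^\star})[\Lambda_t\mathbf 1_{T_m}].\tag{19}$$
Put $\beta=\min\{1,M/n\}$. The second term is at most $\mathbb E_{\pi_t}\beta$.

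Let $L^{t,m}$ be the loss of the episode of round $t$ that is assigned to the loss sample of scale $m$. That episode is uniform in the round and independent of $\pi_t$ and $T_m$. In expectation, we may therefore replace $\Lambda_t$ by $L^{t,m}$ in the $m$-th summand of (19).

*Delays.* Consider an update of scale $m$, with block of rounds $I$, input $\pi_I$ and output $\pi'_I$. For $t\in I$, the updates between $\pi_t$ and $\pi_I$ belong to smaller blocks inside $I$. Their parameters $\mu$ sum to at most $q^6\eta m=m/(qn)$. Hence $\pi_I[\tau]\ge(1-m/(qn))\,\pi_t[\tau]$ on $\mathcal G$. Since $(m/n)\mathbf 1_{T_m}\le2\beta$,
$$\mathbb E_{\pi_t}[L^{t,m}\mathbf 1_{T_m}]\le\mathbb E_{\pi_I}[L^{t,m}\mathbf 1_{T_m}]+\mathbb E_{\pi_t}\beta+\mathbb P_{\pi_t}(\mathcal G^c).\tag{20}$$

*Summation.* Apply Theorem 5(d) with $\rho=\pi^\star$, and divide by $\eta$. Use $q^3\lambda\theta\le\beta$, and bound the terms involving $\phi$ by (17) and (18). This gives
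$$\mathbb E\sum_{t\in I}(\mathbb E_{\pi_I}-\mathbb E_{\pi^\star})[L^{t,m}\mathbf 1_{T_m}]\le\frac1\eta\,\mathbb E\,\mathbb E_{\pi^\star}\log\frac{\pi'_I[\tau]}{\pi_I[\tau]}+m\big(\mathbb E\,\mathbb E_{\pi_I}\beta+q^3\epsilon\big)+O\Big(\frac{qH^2K\delta}\eta\Big).$$
Over all updates, the logarithms telescope to at most $H\log|A|$, because the initial policy is uniform.

By Theorem 5(a) and (18), each expected value of $\beta$ above is at most $24qwrd/n+88HK\delta$. There are at most $K$ pairs $(t,m)$ and at most $K$ updates. Combining these bounds with (19) and (20),
$$\mathbb E[\mathrm{Reg}_K]=O(J)\cdot\Big(n+q^7nH\log|A|+\frac{qwr\,dK}n+q^3\epsilon K+q^8H^2K^3\delta\Big).$$
Each of $nH$, $dK/n$ and $\epsilon K$ is at most $2\sqrt{HdK}$, and $H^2K^3\delta\le1$. The quantities $J$, $q$ and $w$ are polynomial in $p$, and $r=O(p+\log|A|)$. ∎

### A.3 Proof of Corollary 3

*Upper bounds.* Intersect each of the sets below with the $[-1,1]$-valued functions to obtain a class.

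In case (ii), the dynamics classes have dimension at most $D$, and the additive trajectory losses lie in a space of dimension at most $HD$. Lemma 1(iii) gives $d\le4HD$. Multiplying the bound of Theorem 2 by $H$ gives $\widetilde O(H^2\sqrt{DK})$. The bound $HK$ is trivial. Case (i) is the case $D=|S||A|$.

In case (iii), the normalized loss $\frac1H\sum_h\ell_k(h,s_h,a_h)$ lies in the unit ball of the average of the $H$ per-step kernels. For positive semidefinite matrices $G_h$,
$$\log\det\Big(I+\frac1H\sum_hG_h\Big)\le\sum_h\log\det(I+G_h).$$
The averaged kernel therefore has information gain at most $H\gamma_K$. Lemma 1(iv) gives $d\le H(1+16\gamma_K)$.

*Lower bounds.* We give the shared-noise argument of Cohen et al. (2017) and Lancewicki and Mansour (2025), in a form that holds for all $K$.

Let every transition be uniform on $S$. Draw $a^\star(h,s)$ uniformly and independently for all $h\ge2$ and $s$. Put
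$$v=\frac1{32\log(16K)},\qquad\Delta=\min\Big\{\frac14,\ \frac H2\sqrt{v|S||A|/K}\Big\}.$$
Let $Z_1,\dots,Z_K$ be independent $\mathcal N(\frac12,v)$ variables clipped to $[\frac14,\frac34]$, and set
$$\ell_k(h,s,a)=Z_k-\Delta\,\mathbf 1\{h\ge2,\ a=a^\star(h,s)\}.$$
The probability that any clipping occurs is at most $1/8$.

Fix $(h,s)$ and all the other entries of $a^\star$. Let
$$W_a=\frac1K\sum_k\mathbb P_{\pi_k}(a_h=a\mid s_h=s),$$
so that $\sum_aW_a=1$. Without clipping, compare the environment that has no discount at $(h,s)$ to the one with $a^\star(h,s)=a$. Each visit to $(h,s,a)$ contributes $\Delta^2/(2H^2v)$ to their KL divergence. Averaged over $a$, the divergence is
$$\frac{K\Delta^2}{2H^2v|S||A|}\le\frac18.$$
By Pinsker's inequality, and after accounting for the clipping,
$$\mathbb EW_{a^\star(h,s)}\le\frac1{|A|}+\frac14+\frac18\le\frac78.$$
The expected regret is thus at least $(H-1)K\Delta/8$, which proves (i). For (ii), take two actions and $\lfloor D/2\rfloor$ states. ∎

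### A.4 Proof of Theorem 4

Let $m=d_K(\mathcal F)-1\ge64$, and take a $\sqrt{m/K}$-star $z_1,\dots,z_m$. Put $\Delta=\frac18\sqrt{m/K}$. Scaling down the functions that witness the star gives $f_1,\dots,f_m\in\mathcal F$ with
$$f_i(z_i)=\Delta,\qquad\sum_{j\ne i}f_i(z_j)^2\le\Delta^2.$$
Let $A$ be the set of indices $j$ with $\sum_if_i(z_j)^2\le4\Delta^2$, where we identify $j$ with $z_j$. By Markov's inequality, $|A|\ge m/2$.

For (i), in instance $i\in A$ let action $j$ have Bernoulli feedback with mean $(1-f_i(z_j))/2$. This function belongs to $\mathcal F$. In the null instance all means are $1/2$.

One play of $j$ contributes at most $f_i(z_j)^2$ to the KL divergence from the null instance to instance $i$. Averaged over $i\in A$, the total divergence is at most $4K\Delta^2/|A|\le1/8$.

Call $j$ *good for* $i$ if $f_i(z_j)>\Delta/2$. Each action is good for at most $16\le|A|/2$ instances. By Pinsker's inequality, in some instance the expected fraction of good plays is at most $3/4$. Every other play has regret at least $\Delta/4$. The regret in that instance is therefore at least $K\Delta/16=\sqrt{mK}/128$.

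For (ii), let the second state be the same Bernoulli variable, and let the loss equal that state. For $|v|\le1$,
$$P_1v=\frac{v(0)+v(1)}2+\frac{v(0)-v(1)}2\,f_i.$$
The absolute values of the two coefficients sum to at most one, so $P_1v\in\mathcal F$. The argument for (i) now applies unchanged. ∎
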